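\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amssymb,amsmath}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{proof}{\par\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\newenvironment{proof-of-claim}{\par\noindent{\sc Proof of Claim.}}{\hfill$\boxtimes$\par\medskip}
\newcommand{\N}{{\sf N}}
\newcommand{\B}{{\sf B}}
\newcommand{\K}{{\sf K}}
\newcommand{\cK}{\overline{\sf K}}
\newcommand{\h}{{\sf h}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tr}[1]{\langle #1\rangle}

\title{Blameworthiness with Private Costs:\\ A Dichotomy for Rescue Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
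\maketitle

\begin{abstract}
The degree to which a coalition is blameable for a harm can be measured by the least cost at which it could have prevented the harm. The paper studies the logic of this measure when costs are private, in games with a single harm where each of finitely many agents either helps or does not and extra help never hurts. The language has individual knowledge, a universal modality, and strict and non-strict rational bounds on the degree. The main result is a dichotomy. If the incidence matrix of the minimal coalitions able to prevent the harm is totally equimodular, then an explicit system of axioms is complete and validity is decidable in exponential time. For every other such game, validity is $\Pi^1_1$-complete, so no effective axiomatization exists. For some games none exists even when only non-strict bounds are allowed.
\end{abstract}

\section{Introduction}

On September 12, 2011, a motorcyclist was trapped under a burning car in Logan, Utah. The first bystanders who tried to lift the car could not. Others joined them, the car was tilted, and the man was pulled out alive. Suppose that they had all walked away. Since nobody could have saved him alone, the blame would have fallen on a group. Its weight would have depended on what the members had to risk, and this is something they did not know about each other. A bystander knows whether she has a weak heart. About the stranger next to her she can only guess.

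Whether the cost of acting limits what morality can demand is a central question of Kagan's book~\cite{kagan}. Halpern and Kleiman-Weiner~\cite{hk} made cost a mitigating factor in a formal definition of blameworthiness, which Friedenberg and Halpern~\cite{fh} extended to groups. Cao and Naumov~\cite{cn} turned the idea into a modal logic, building on the logics of blameworthiness~\cite{nt19} and of resource-bounded coalitions~\cite{alnr}. Their modality says that $\phi$ holds although coalition $C$ could have prevented it by paying at most $s$ in total, and they gave a complete axiomatization of it. In their games there is no uncertainty about costs. Naumov and Tao~\cite{nt18} axiomatized blameworthiness together with knowledge, but without costs.

In this paper we ask whether the logic of sacrifice can still be axiomatized when sacrifice is private. We answer this for every {\em rescue game}: there is one harm, each of finitely many agents helps or does not, and the harm is averted when the helpers include one of several minimal coalitions, called teams. The running example of~\cite{cn} is such a game. Each agent knows her own cost of helping, a non-negative real number. Our language has individual knowledge and a universal modality, and it can say that a degree of blameworthiness is at most, less than, and hence exactly, a given rational number.

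The answer is decided by a condition from combinatorial optimization. If the incidence matrix of the teams is {\em totally equimodular}, then the axioms of Section~\ref{axioms section} are complete and validity is decidable (Theorem~\ref{completeness theorem}). Otherwise, validity is $\Pi^1_1$-complete, and even over finite models it is not recursively enumerable (Theorem~\ref{hardness theorem}). No rescue game lies in between. For example, the logic is axiomatizable if any two bystanders can lift the car, however many are present. It is not axiomatizable if there are four bystanders and any three are needed. The lower bound in this dichotomy uses strict comparisons. We also show that, if any three out of sufficiently many bystanders are needed, no effective axiomatization exists even with the non-strict blame modality of~\cite{cn} alone (Theorem~\ref{nonstrict theorem}).

The example with four bystanders $a,b,c,d$ shows where the difficulty comes from. Suppose that each of the three teams containing $d$ is blameable with degree exactly $3000$. If the cost to $a$ is $1000+x$, then the cost to $d$ must be $1000-2x$. Thus, along a chain of the form ``$a$ considers it possible that $d$ considers it possible that \dots'', a small difference in costs can be doubled again and again. We show that a game allows such magnification exactly when it is not totally equimodular, and that any magnification is enough to simulate computation.

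We use several ideas from outside the study of blame. Totally equimodular matrices were introduced by Chervet, Grappe, and Robert~\cite{cgr}; see also~\cite{cgv}. The vertex calculation in our Lemma~\ref{projection lemma} is a form of their Theorem 4.5. The completeness proof combines it with regions, as in timed automata~\cite{ad}, and with elimination of types~\cite{pratt}. Arithmetic is known to cause undecidability in description logics~\cite{lutz} and in timed automata~\cite{bd}, where counters are commonly stored as exponents. The systems of inclusions in Section~\ref{incompleteness section} follow Je\.z and Okhotin~\cite{jo}, who showed that greatest solutions of equations over sets of integers with union, intersection, and addition represent the $\Sigma^1_1$ sets. What we add is the exact boundary, game by game, for a logic in which a single real number is passed along each epistemic step.

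Section~\ref{syntax section} introduces the games and the language, and Section~\ref{axioms section} the axioms. Sections~\ref{soundness section} and~\ref{completeness section} establish the positive half of the dichotomy and Section~\ref{incompleteness section} the negative half. Section~\ref{nonstrict section} treats non-strict bounds. Section~\ref{conclusion section} says what remains open.

\section{Syntax and Semantics}\label{syntax section}

We fix a finite set $\A$ of agents and a countably infinite set $\sf Prop$ of propositional variables. Subsets of $\A$ are called coalitions.

\begin{definition}\label{game definition}
A rescue game is a nonempty family $\T$ of nonempty coalitions, called teams, none of which is a proper subset of another.
\end{definition}
Informally, the teams are the minimal sets of helpers that avert the harm. In the {\em $k$-out-of-$n$ game}, where $1\le k\le n$, there are $n$ agents and the teams are all coalitions of size $k$. The {\em matrix} of a game has a row for each team and a column for each agent. Its entry is $1$ if the agent belongs to the team and $0$ otherwise.

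\begin{definition}[\cite{cgr}]\label{te definition}
A matrix is totally equimodular if, for every set of $r$ linearly independent rows, all nonzero $r\times r$ minors of these rows have the same absolute value.
\end{definition}
We call a game totally equimodular if its matrix is. From now on, a game $\T$ is fixed.

\begin{definition}\label{language definition}
Language $\Phi$ is given by the grammar
$$
\phi := p\;|\;\h\;|\;\|S\|\lhd s\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\K_a\phi\;|\;\B^{\lhd s}_C\phi,
$$
where $p\in{\sf Prop}$, set $S$ is a team or a singleton, $\lhd$ is $\le$ or $<$, number $s\ge 0$ is rational, $a\in\A$, and $C\subseteq\A$. A state formula is a formula that contains neither $\h$ nor $\B$.
\end{definition}
We read $\h$ as ``the harm occurs'', $\N\phi$ as ``$\phi$ holds throughout the model'', and $\K_a\phi$ as ``before anybody acts, agent $a$ knows that $\phi$ will hold''. Formula $\B^{\le s}_C\phi$ says that $\phi$ holds and $C$ could have prevented it at cost at most $s$. Formulae $\|S\|\lhd s$ are called {\em cost atoms}. They are convenient for stating the axioms, and our lower bounds do not use them. The other Boolean connectives are abbreviations, $\top$ is $p\to p$, and $\cK_a\phi$ is $\neg\K_a\neg\phi$. Rational numbers are written as fractions in binary.

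\begin{definition}\label{model definition}
A model is a tuple $(W,\{\sim_a\}_{a\in\A},\|\cdot\|,\pi)$, where
\begin{enumerate}
\item $W$ is a nonempty set of states,
\item $\sim_a$ is an equivalence relation on $W$,
\item $\|a\|_w$ is a non-negative real number, the cost of helping to agent $a$ in state $w$, and $w\sim_a u$ implies $\|a\|_w=\|a\|_u$,
\item $\pi$ maps $\sf Prop$ into subsets of $W$.
\end{enumerate}
A play is a pair $(w,H)$, where $w\in W$ and $H\subseteq\A$ is the set of agents who help.
\end{definition}
Not helping costs nothing. We write $\|S\|_w$ for $\sum_{a\in S}\|a\|_w$. A model is finite if $W$ is finite.

\begin{definition}\label{sat}
Relation $\Vdash$ has the usual clauses for $\neg$ and $\to$, and
\begin{enumerate}
\item $(w,H)\Vdash p$ if $w\in\pi(p)$,
\item $(w,H)\Vdash\h$ if $H$ includes no team,
\item $(w,H)\Vdash\|S\|\lhd s$ if $\|S\|_w\lhd s$,
\item $(w,H)\Vdash\N\phi$ if $(u,H')\Vdash\phi$ for all plays $(u,H')$,
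\item $(w,H)\Vdash\K_a\phi$ if $(u,H')\Vdash\phi$ for all plays $(u,H')$ with $w\sim_a u$,
\item $(w,H)\Vdash\B^{\lhd s}_C\phi$ if $(w,H)\Vdash\phi$ and there is $G\subseteq C$ such that $\|G\|_w\lhd s$ and $(w,H')\nVdash\phi$ whenever $H'\cap C=G$.
\end{enumerate}
A formula is valid if it holds at every play of every model.
\end{definition}
When the last condition of item 6 holds, we say that the choice $G$ of coalition $C$ {\em prevents} $\phi$ in state $w$. In a model with one state, $\B^{\le s}_C$ is the modality of~\cite{cn}, except that helping may cost different agents different amounts.

\begin{figure}[ht]
\begin{center}
\begin{tabular}{l|cccc}
 & $\|a\|$ & $\|b\|$ & $\|c\|$ & $\|d\|$\\ \hline
$w_0$ & 100 & 100 & 100 & 100\\
$w_1$ & 100 & 100 & 900 & 900\\
$w_2$ & 900 & 900 & 100 & 100
\end{tabular}
\end{center}
\caption{A model for the $3$-out-of-$4$ game.}\label{model figure}
\end{figure}

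For example, suppose that each agent in Figure~\ref{model figure} knows only her own cost, and that nobody helps in state $w_0$. Then $\B^{\le 300}_\A\h$ holds. Yet every agent considers $w_1$ or $w_2$ possible, and there the cheapest rescue costs $1100$. So no agent knows even that $\h\to\B^{\le 1000}_\A\h$. The example also shows that the Fairness axiom $\B^{\le s}_C\phi\to\N(\phi\to\B^{\le s}_C\phi)$ of~\cite{cn} fails when costs are private.

\section{Axioms}\label{axioms section}

Below, $\Box$ stands for $\N$ or any $\K_a$, symbol $\B$ without indices stands for any $\B^{\lhd s}_C$, and $\sigma$ is a state formula. The system for game $\T$ has all propositional tautologies and the following axioms.

\begin{enumerate}
\item Truth: $\Box\phi\to\phi$ and $\B\phi\to\phi$,
\item Distributivity: $\Box(\phi\to\psi)\to(\Box\phi\to\Box\psi)$,
\item Negative Introspection: $\neg\Box\phi\to\Box\neg\Box\phi$,
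\item Inclusion: $\N\phi\to\K_a\phi$,
\item Arithmetic: each Boolean combination of cost atoms that is true for all non-negative real costs,
\item Own Cost: $\lambda\to\K_a\lambda$, where $\lambda$ is $\|\{a\}\|\lhd s$ or its negation,
\item Open Outcome: $\K_a(\h\to\sigma)\vee\K_a(\neg\h\to\sigma)\to\sigma$,
\item Blamelessness of Truth: $\neg\B\top$,
\item Blame for Harm: $\B^{\lhd s}_C\h\leftrightarrow\h\wedge\bigvee_{T\in\T,\,T\subseteq C}(\|T\|\lhd s)$,
\item Veto: $\B^{\lhd s}_C\neg\h\leftrightarrow\neg\h$ if $C$ meets every team and $0\lhd s$, and $\neg\B^{\lhd s}_C\neg\h$ otherwise.
\end{enumerate}

The first four axioms make $\N$ and $\K_a$ S5 modalities, with $\N$ the strongest. Instances of the Arithmetic axiom can be recognized by linear programming. The Own Cost axiom says that an agent knows what helping would cost her. The Open Outcome axiom reflects that, in each state, both harm and rescue are possible until the agents act. The Blamelessness of Truth axiom is from~\cite{nt18}. By the last two axioms, a coalition averts the harm by paying for a team, and it can block the rescue for free exactly when every team needs one of its members.

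We write $\vdash\phi$ if $\phi$ is derivable by the rules of Modus Ponens, Necessitation, and Substitution:
$$
\dfrac{\phi,\quad\phi\to\psi}{\psi},\qquad
\dfrac{\phi}{\N\phi},\qquad
\dfrac{\sigma\to(\phi\leftrightarrow\psi)}{\sigma\to(\B\phi\leftrightarrow\B\psi)}.
$$
We use two standard facts about S5~\cite[Chapter 3]{fhmv}. First, $\vdash\Box\phi\to\Box\Box\phi$. Second, if a maximal consistent set does not contain $\Box\psi$, then some maximal consistent set with the same formulae of the form $\Box\chi$ does not contain $\psi$.

The next derivation separates the costs from the actions.

\begin{lemma}\label{normal form lemma}
From any $\phi\in\Phi$ one can compute state formulae $\phi^+$ and $\phi^-$ such that
$\vdash\phi\leftrightarrow(\h\wedge\phi^+)\vee(\neg\h\wedge\phi^-)$.
The number of their distinct subformulae is linear in the length of $\phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Let $\h^+=\top$ and $\h^-=\bot$. Both operations leave the other atoms unchanged and commute with the Boolean connectives.

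Let $(\Box\phi)^+=(\Box\phi)^-=\Box(\phi^+\wedge\phi^-)$. By the induction hypothesis, $\phi$ provably implies $\h\to\phi^+$ and $\neg\h\to\phi^-$. Hence, $\vdash\Box\phi\to\phi^+\wedge\phi^-$ by the Inclusion and the Open Outcome axioms. Because $\vdash\Box\phi\to\Box\Box\phi$, we get $\vdash\Box\phi\to\Box(\phi^+\wedge\phi^-)$. The converse follows from $\vdash\phi^+\wedge\phi^-\to\phi$.

Finally, let
$$
(\B^{\lhd s}_C\phi)^+=\phi^+\wedge\neg\phi^-\wedge\bigvee_{T\in\T,\,T\subseteq C}(\|T\|\lhd s).
$$
Let $(\B^{\lhd s}_C\phi)^-$ be $\neg\phi^+\wedge\phi^-$ if $C$ meets every team and $0\lhd s$, and $\bot$ otherwise. The four state formulae $\phi^+\wedge\phi^-$, $\phi^+\wedge\neg\phi^-$, $\neg\phi^+\wedge\phi^-$, and $\neg\phi^+\wedge\neg\phi^-$ provably imply that $\phi$ is equivalent to $\top$, $\h$, $\neg\h$, and $\bot$, respectively. In these four cases the required equivalence follows by the Substitution rule from axioms 8, 9, 10, and 1, respectively.

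Since the game is fixed, each step adds a bounded number of subformulae.
\end{proof}

\section{Soundness}\label{soundness section}

Axioms 1--6, Modus Ponens, and Necessitation are sound directly by Definitions~\ref{model definition} and~\ref{sat}. For the rest, note that the truth of a state formula at $(w,H)$ does not depend on $H$.

\begin{lemma}
The Open Outcome and the Blamelessness of Truth axioms are valid, and the Substitution rule preserves validity.
\end{lemma}
\begin{proof}
By Definition~\ref{game definition}, $(w,\varnothing)\Vdash\h$ and $(w,\A)\Vdash\neg\h$. So either disjunct of the Open Outcome axiom makes $\sigma$ true at one play with the current state, and hence at all of them. No choice $G$ prevents $\top$, because $(w,G)\Vdash\top$. If the premise of the rule is valid and $\sigma$ holds in $w$, then $\phi$ and $\psi$ agree on all plays with state $w$. Item 6 of Definition~\ref{sat} refers to no other plays.
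\end{proof}

\begin{lemma}\label{harm lemma}
The Blame for Harm and the Veto axioms are valid.
\end{lemma}
\begin{proof}
The smallest set $H'$ with $H'\cap C=G$ is $G$. Thus, $G$ prevents $\h$ iff $G$ includes a team, and this team costs no more than $G$. The largest such set is $G\cup(\A\setminus C)$. Thus, $G$ prevents $\neg\h$ iff this set includes no team. Such a choice exists iff $C$ meets every team, and then $G=\varnothing$ is one, of cost $0$.
\end{proof}

\section{Completeness}\label{completeness section}

In this section the game is totally equimodular. Fix a state formula $\sigma$ and let $\Sigma$ be the set of its subformulae. Let $D_1$ be the product of the denominators of the distinct numbers in $\sigma$, and $D_2$ the least common multiple of the absolute values of the nonzero minors of the matrix of the game. Put $\epsilon=1/(D_1D_2)$. Let $L$ be the least positive integer that exceeds all numbers in $\sigma$.

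\begin{definition}
The relevant atoms are the cost atoms in $\Sigma$ and all atoms $\|\{a\}\|\lhd j\epsilon$, where $j$ is an integer and $0\le j\epsilon\le L$. A region is a class of vectors in $[0,\infty)^\A$ under the relation of satisfying the same relevant atoms.
\end{definition}
The multiples of $\epsilon$ in $[0,L]$, the open intervals between consecutive ones, and the ray $(L,\infty)$ partition $[0,\infty)$ into {\em cells}. On a region, coordinate $x_a$ stays in one cell, the {\em $a$-cell} of the region. The next lemma is the only place in this section where total equimodularity is used.

\begin{lemma}\label{projection lemma}
For each region $R$, each agent $a$, and each number $y$ in the $a$-cell of $R$, there is $x\in R$ such that $x_a=y$.
\end{lemma}
\begin{proof}
If the cell is a point, there is nothing to prove. If it is the ray, then all relevant atoms involving $a$ are false on $R$, and they remain false when $x_a$ is replaced by $y$. Suppose that the cell is $(j\epsilon,(j+1)\epsilon)$. Set $R$ is nonempty and is defined by strict and non-strict linear inequalities. So it is convex, and its closure $P$ is the polyhedron obtained by making all of them non-strict.

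\begin{claim}
All coordinates of each vertex of $P$ are integer multiples of $\epsilon$.
\end{claim}
\begin{proof-of-claim}
A vertex $x$ makes $|\A|$ linearly independent inequalities tight. Some of them fix single coordinates at multiples of $\epsilon$. Let $J$ be the set of the remaining coordinates. The other $|J|$ inequalities fix the sums over a family $\R$ of teams at a vector $\mathbf{s}$ of multiples of $1/D_1$. Let $M_e$ be the column of agent $e$ in the rows $\R$, and $M$ the square matrix with columns $M_e$ for $e\in J$. Then $M$ is nonsingular and
$$
(x_e)_{e\in J}=M^{-1}\mathbf{s}-\sum_{e\notin J}x_e\,M^{-1}M_e.
$$
By Cramer's rule, the entries of $M^{-1}\mathbf{s}$ are multiples of $1/(D_1\det M)$, and hence of $\epsilon$. By the same rule, each entry of $M^{-1}M_e$ is, up to sign, a ratio of two maximal minors of the rows $\R$. Thus, it is $0$, $1$, or $-1$ by Definition~\ref{te definition}.
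\end{proof-of-claim}

Polyhedron $P$ lies in the non-negative orthant and $x_a$ is bounded on it. Hence, $x_a$ attains its minimum and its maximum on $P$ at vertices. By the claim, each of these values is $j\epsilon$ or $(j+1)\epsilon$. On $R$ the coordinate lies strictly between these two numbers, so they are its infimum and its supremum on $R$. By convexity, every value between them is attained on $R$.
\end{proof}

\begin{definition}
A type is a pair $(R,\Gamma)$ of a region and a set $\Gamma\subseteq\Sigma$ such that, for formulae in $\Sigma$,
\begin{enumerate}
\item a cost atom is in $\Gamma$ iff it is true on $R$,
\item membership in $\Gamma$ obeys the truth tables of $\neg$ and $\to$,
\item if $\Box\psi\in\Gamma$, then $\psi\in\Gamma$.
\end{enumerate}
\end{definition}
We say that the type contains the formulae in $\Gamma$.

\begin{definition}\label{saturated definition}
A set $Q$ of types is saturated if all its members contain the same formulae of the form $\N\psi$ and, for each $(R,\Gamma)\in Q$,
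\begin{enumerate}
\item if $\N\psi\in\Sigma\setminus\Gamma$, then some type in $Q$ does not contain $\psi$,
\item if $\K_a\psi\in\Sigma\setminus\Gamma$, then some type in $Q$ with the same $a$-cell and the same formulae of the form $\K_a\chi$ does not contain $\psi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{consistent lemma}
If $\sigma$ is consistent, then some type in a saturated set contains $\sigma$.
\end{lemma}
\begin{proof}
Take a maximal consistent set $\omega_0$ containing $\sigma$. Let $\Omega$ consist of all maximal consistent sets with the same formulae $\N\chi$ as $\omega_0$. For $\omega\in\Omega$, the relevant atoms and negated relevant atoms in $\omega$ have a common non-negative solution, for otherwise the negation of their conjunction would be an Arithmetic axiom. So they define a region $R(\omega)$, and $(R(\omega),\omega\cap\Sigma)$ is a type. Let $Q$ be the set of these types.

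Condition 1 of Definition~\ref{saturated definition} is the second S5 fact for $\N$. For condition 2, let $\K_a\psi\notin\omega$. The same fact gives a maximal consistent set $\omega'$ that has the same formulae $\K_a\chi$ as $\omega$ and does not contain $\psi$. If $\chi\in\omega$ and $\vdash\chi\to\K_a\chi$, then $\chi\in\omega'$ by the Truth axiom. This applies to all formulae $\N\phi$ and $\neg\N\phi$, by introspection and the Inclusion axiom. Thus, $\omega'\in\Omega$. It also applies to the formulae $\lambda$ of the Own Cost axiom. Thus, $R(\omega)$ and $R(\omega')$ have the same $a$-cell.
\end{proof}

\begin{lemma}\label{truth lemma}
If some type in a saturated set $Q$ contains $\sigma$, then $\sigma$ is satisfiable.
\end{lemma}
\begin{proof}
Take as states all triples $(R,\Gamma,x)$ with $(R,\Gamma)\in Q$ and $x\in R$. In such a state the cost to agent $a$ is $x_a$, and variable $p$ is true iff $p\in\Gamma$. Two states are related by $\sim_a$ if they have the same $x_a$ and the same formulae $\K_a\chi$. This is a model. We show by induction that a formula in $\Sigma$ holds in $(R,\Gamma,x)$ iff it belongs to $\Gamma$. The atomic and the Boolean cases follow from the definition of a type.

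If $\Box\psi\in\Gamma$, then each state over which $\Box$ quantifies contains $\Box\psi$, and hence $\psi$. If $\N\psi\notin\Gamma$, then a type in $Q$ omits $\psi$, and any point of its region gives a state where $\psi$ fails. If $\K_a\psi\notin\Gamma$, take a type $(R',\Gamma')$ given by condition 2 of Definition~\ref{saturated definition}. By Lemma~\ref{projection lemma}, there is $x'\in R'$ with $x'_a=x_a$. Then $(R,\Gamma,x)\sim_a(R',\Gamma',x')$, and $\psi$ fails in the latter state.
\end{proof}

\begin{theorem}\label{completeness theorem}
For each totally equimodular rescue game, a formula $\phi\in\Phi$ is valid iff $\vdash\phi$. For each such game, validity is decidable in time exponential in the length of $\phi$.
\end{theorem}
\begin{proof}
Let $\sigma$ be $\neg(\phi^+\wedge\phi^-)$. If $\nvdash\phi$, then $\sigma$ is consistent by Lemma~\ref{normal form lemma}. Then a type in a saturated set contains $\sigma$ by Lemma~\ref{consistent lemma}. Then $\sigma$ holds in a state $w$ of some model by Lemma~\ref{truth lemma}. Then, by Lemma~\ref{normal form lemma} and soundness, $\phi$ fails at $(w,\varnothing)$ or at $(w,\A)$. Finally, if $\phi$ is not valid, then $\nvdash\phi$ by soundness. So all these conditions are equivalent.

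It remains to decide whether a type in a saturated set contains $\sigma$. The size of $\Sigma$ is linear, and the number of cells is at most exponential, in the length of $\phi$. Because $\A$ is fixed, there are at most exponentially many choices of cells and of a set $\Gamma$, and linear programming tells which of them are types. For each choice of the formulae $\N\psi$, start with all types that make this choice and repeatedly delete those that violate Definition~\ref{saturated definition}. No member of a saturated subset is ever deleted, so what remains is the largest saturated set for this choice.
\end{proof}

Unlike in~\cite{cn}, strong completeness is impossible for a finitary system: the set of all formulae $\neg(\|\{a\}\|\le s)$ is unsatisfiable, although each of its finite subsets is satisfiable.

\section{Incompleteness}\label{incompleteness section}

Suppose now that the game is not totally equimodular. We first find three members of one team whose costs can be both added and rescaled. We then use them to express inclusions between sets of reals, and use the inclusions to simulate counter programs.

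\begin{lemma}\label{scaling lemma}
There are a family $\R\subseteq\T$, a set $J\subseteq\bigcup\R$, a team $T_0\in\R$, distinct agents $a,b,c\in T_0$, and a rational vector $v$ with $v_a=1$ and $|v_b|>1$ such that the solutions of
\begin{equation}\label{line equation}
\sum_{e\in T}x_e=0\quad(T\in\R),\qquad x_e=0\quad(e\notin J)
\end{equation}
are exactly the multiples of $v$.
\end{lemma}
\begin{proof}
Take linearly independent rows $\R$ that violate Definition~\ref{te definition}. Any basis of their columns can be turned into any other by exchanging one column at a time. So there are two bases that differ in one column and whose determinants differ in absolute value. Let $J$ be their union. Columns of a basis are nonzero, so $J\subseteq\bigcup\R$. The columns $J$ form an $|\R|\times(|\R|+1)$ matrix of full row rank. Its kernel is spanned by the vector of its maximal minors, taken with alternating signs. Extended by zeros, this vector $v$ spans the solutions of~(\ref{line equation}), and it has two nonzero coordinates of different absolute values.

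Some team in $\R$ contains two such coordinates. Otherwise, keep the coordinates of $v$ of the largest absolute value and replace the others by $0$. On each team in $\R$ the new vector either equals $v$ or vanishes. Thus, it solves~(\ref{line equation}) without being a multiple of $v$, which is a contradiction.

So $0<|v_a|<|v_b|$ for some agents $a,b$ of a team $T_0\in\R$. The sum of $v$ over $T_0$ is $0$, so $T_0$ has a third member $c$. Divide $v$ by $v_a$.
\end{proof}

Let $\rho=-1/v_b$ and $\Lambda=4\max_e|v_e|$. Note that $0<|\rho|<1$.

\begin{definition}
Terms are built from unknowns $X$ and intervals $I\subseteq[-4,4]$ with rational endpoints, possibly empty or one-point, by the grammar
$$
t:=X\;|\;I\;|\;t\cup t\;|\;t\cap t\;|\;t+t\;|\;\rho\, t.
$$
A system is a finite set of inclusions $X\subseteq t$ with a distinguished unknown $X_*$. A solution assigns sets of reals to the unknowns so that all inclusions hold and $X_*\neq\varnothing$.
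\end{definition}
Here $t+u=\{y+z\mid y\in t,\,z\in u\}$ and $\rho\,t=\{\rho y\mid y\in t\}$. A solution is {\em finite} if all unknowns are finite sets. It is {\em small} if the values of all unknowns and subterms lie in $[-4,4]$.

Call a formula {\em plain} if it has no cost atoms and applies $\B$ only to $\h$.

\begin{lemma}\label{translation lemma}
From a system one can compute a plain formula $\theta$ such that
\begin{enumerate}
\item if $\theta$ holds at a play of a (finite) model, then the system has a (finite) solution,
\item if the system has a (finite) small solution, then $\theta$ holds at a play of a (finite) model.
\end{enumerate}
\end{lemma}
\begin{proof}
The only team included in a team $T$ is $T$ itself. So, by Lemma~\ref{harm lemma}, $\B^{\lhd s}_T\h$ holds iff $\h$ holds and $\|T\|\lhd s$. Hence, for an interval $I$ with non-negative rational endpoints, a conjunction of $\h$ with such formulae and their negations says ``$\h$ holds and the cost of $T$ lies in $I$''. Denote it by $[T\in I]$. For an agent $e$ who belongs to some team, fix such a team $T$ and let
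$$
[e\in I]\;=\;\cK_e\Big([T\in I]\wedge\bigwedge_{f\in T\setminus\{e\}}\cK_f[T\in\{0\}]\Big).
$$
Formula $\cK_f[T\in\{0\}]$ implies that the cost to $f$ is $0$. Thus, $[e\in I]$ implies that the cost to $e$ lies in $I$.

A {\em full model} has all vectors in $[0,\infty)^\A$ as states, their coordinates as costs, and equality of coordinate $e$ as $\sim_e$. In a full model the converse of the last implication also holds. As witnesses, use the state where all costs other than that of $e$ are $0$, and then the zero vector, with nobody helping.

The {\em deviation} of agent $e$ in state $w$ is $x_e=\|e\|_w-\Lambda$. Define
\begin{align*}
{\sf Sum}&=[T_0\in\{|T_0|\Lambda\}]\wedge\bigwedge_{e\in T_0\setminus\{a,b,c\}}[e\in\{\Lambda\}],\\
{\sf Line}&=\bigwedge_{T\in\R}[T\in\{|T|\Lambda\}]\wedge\bigwedge_{e\in(\bigcup\R)\setminus J}[e\in\{\Lambda\}],\\
{\sf Opp}_b\,\phi&=\cK_b({\sf Sum}\wedge[c\in\{\Lambda\}]\wedge\phi),\\
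{\sf Opp}_c\,\phi&=\cK_c({\sf Sum}\wedge[b\in\{\Lambda\}]\wedge\phi).
\end{align*}
Formula $\sf Sum$ implies $x_a+x_b+x_c=0$. Formula $\sf Line$ implies $x_b=v_bx_a$, by Lemma~\ref{scaling lemma} applied to the deviations on $\bigcup\R$ extended by zeros. Formula ${\sf Opp}_b\,\phi$ implies that $\phi$ holds at a play where the deviation of $a$ is the opposite of the current deviation of $b$. The same is true for $c$.

Take a propositional variable $p_X$ for each unknown and translate terms as follows:
\begin{align*}
\tr{X}&=p_X, & \tr{t\cup u}&=\tr{t}\vee\tr{u},\\
\tr{I}&=[a\in\Lambda+I], & \tr{t\cap u}&=\tr{t}\wedge\tr{u},\\
\tr{\rho\,t}&=\cK_a({\sf Line}\wedge{\sf Opp}_b\tr{t}), &
\tr{t+u}&=\cK_a({\sf Sum}\wedge{\sf Opp}_b\tr{t}\wedge{\sf Opp}_c\tr{u}).
\end{align*}
Let $\theta$ be the conjunction of $p_{X_*}$ and the formulae $\N(p_X\to\tr{t})$ for all inclusions $X\subseteq t$.

\smallskip\noindent{\bf Part 1.} Let $X$ be the set of deviations of $a$ in the states where $p_X$ holds. By induction on $t$, formula $\tr{t}$ implies $x_a\in t$. Indeed, in the case $t+u$ there is a state with the same $x_a$ where $x_a=(-x_b)+(-x_c)$, $-x_b\in t$, and $-x_c\in u$. In the case $\rho\,t$ there is a state with the same $x_a$ where $x_a=\rho\cdot(-x_b)$ and $-x_b\in t$. The other cases are immediate. Thus, we have a solution, and it is finite if the model is.

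\smallskip\noindent{\bf Part 2.} Take the full model in which $p_X$ holds iff $x_a\in X$. By induction on subterms $t$ of the system, $x_a\in t$ implies $\tr{t}$. In the witnessing plays below, nobody helps and all deviations not mentioned are $0$. If $x_b=-y$ and $y\in t$, then ${\sf Opp}_b\tr{t}$ is witnessed by deviations $y,-y$ of $a,b$, and similarly for $c$. If $x_a=y+z$ with $y\in t$ and $z\in u$, then $\tr{t+u}$ is witnessed by deviations $x_a,-y,-z$ of $a,b,c$. If $x_a\in\rho\,t$, then $\tr{\rho\,t}$ is witnessed by the vector of deviations $x_av$. These states exist because the solution is small, so no deviation exceeds $\Lambda$ in absolute value. Therefore, $\theta$ holds wherever $x_a\in X_*$.

Suppose that the solution is also finite. For each unknown $X$ and each $y\in X$, choose a state with $x_a=y$. Formulae $\tr{t}$ are built from variables and formulae $[T\in I]$ by $\wedge$, $\vee$, and $\cK$. So finitely many further states witness $\tr{t}$ in the chosen states, for all inclusions $X\subseteq t$. Restrict the model to all these states. In the restriction, the truth of $\tr{t}$ depends only on $x_a$, because $\tr{t}$ is a Boolean combination of variables $p_Y$ and formulae that start with $\cK_a$. Thus, all formulae $\N(p_X\to\tr{t})$ remain true.
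\end{proof}

\begin{definition}
A program has counters $0,\dots,m-1$, where $m\ge 1$, finitely many locations, an initial location $\ell_0$, and finitely many instructions $(\ell,o,\ell')$. Operation $o$ is ${\sf inc}\,r$, ${\sf dec}\,r$, ${\sf zero}\,r$, or ${\sf guess}\,r$ for a counter $r$.
\end{definition}
A configuration is a location together with a vector $\mathbf{k}\in\mathbb{N}^m$. An instruction moves from $\ell$ to $\ell'$ while, respectively, adding $1$ to $k_r$, subtracting $1$ from a positive $k_r$, checking that $k_r=0$, or replacing $k_r$ by any natural number. Runs start at $(\ell_0,\mathbf{0})$. A program is {\em deterministic} if one location, the final one, has no instructions, and each other location has either a single $\sf inc$ instruction or a pair ${\sf zero}\,r$, ${\sf dec}\,r$. Deterministic programs compute all computable functions, and their halting problem is $\Sigma^0_1$-complete~\cite{minsky}. The next lemma is standard.

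\begin{lemma}\label{program lemma}
It is $\Sigma^1_1$-hard to decide if a program has an infinite run, and $\Sigma^0_1$-hard to decide if it has an infinite run with finitely many distinct configurations.
\end{lemma}
\begin{proof}
For each $\Sigma^1_1$ set there is a decidable relation $F$ such that $j$ is in the set iff some infinite sequence of natural numbers satisfies $F(j,\alpha)$ for all its finite prefixes $\alpha$~\cite[Chapter 16]{rogers}. Given $j$, take a program that repeatedly checks $F$ on the current prefix, stops if the check fails, and otherwise guesses the next term. For the second statement, take a deterministic program, increase a new counter after each instruction, and add a $\sf guess$ loop at the final location. The required run exists iff the original program halts.
\end{proof}

\begin{lemma}\label{encoding lemma}
From a program one can compute a system such that
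\begin{enumerate}
\item if the system has a (finite) solution, then the program has an infinite run (with finitely many distinct configurations),
\item if the program has an infinite run (with finitely many distinct configurations), then the system has a (finite) small solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be an even power of $\rho$ such that $q<1/(m+1)$. Encode $\mathbf{k}\in\mathbb{N}^m$ by the number $\#\mathbf{k}=\sum_{r<m}q^{mk_r+r}$.

\begin{claim}\label{digits claim}
If two sums, each of at most $m+1$ integer powers of $q$, are equal, then they have the same exponents with the same multiplicities.
\end{claim}
\begin{proof-of-claim}
Cancel the common summands. If any summands remain, then the least remaining exponent $j$ occurs on one side only. That side is at least $q^j$, and the other is at most $(m+1)q^{j+1}<q^j$.
\end{proof-of-claim}

For each number $z$ of the form $\pm q^r$ or $\pm q^r(1-q^m)$, where $r<m$, take an unknown $G_z$ and the inclusion
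\begin{equation}\label{geometric equation}
G_z\subseteq I_z\cap(\{z\}\cup q^mG_z),
\end{equation}
where $I_z$ is $(0,z]$ or $[z,0)$ according to the sign of $z$. By~(\ref{geometric equation}), an element of $G_z$ other than $z$ stays in $G_z$ when divided by $q^m$. This cannot go on forever inside $I_z$. Thus, in each solution,
\begin{equation}\label{powers equation}
G_z\subseteq\{zq^{mj}\mid j\in\mathbb{N}\}.
\end{equation}
Let $\mathit{Code}$ be the term $G_{q^0}+\dots+G_{q^{m-1}}$, and let $\mathit{Code}_r$ be the same term with $\{q^r\}$ in place of $G_{q^r}$. For an instruction $\iota=(\ell,o,\ell')$, let
$$
t_\iota=
\begin{cases}
X_{\ell'}+G_{q^r(1-q^m)}, & \mbox{if } o={\sf inc}\,r,\\
X_{\ell'}+G_{-q^r(1-q^m)}, & \mbox{if } o={\sf dec}\,r,\\
X_{\ell'}\cap\mathit{Code}_r, & \mbox{if } o={\sf zero}\,r,\\
X_{\ell'}+G_{q^r}+G_{-q^r}, & \mbox{if } o={\sf guess}\,r.
\end{cases}
$$
The remaining inclusions are $X_*\subseteq\{\#\mathbf{0}\}\cap X_{\ell_0}$ and, for each location $\ell$,
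$$
X_\ell\subseteq\mathit{Code}\cap\bigcup\{t_\iota\mid\iota\mbox{ starts at }\ell\}.
$$

\noindent{\bf Part 1.} In a solution, $\#\mathbf{0}\in X_{\ell_0}$, and by~(\ref{powers equation}) all elements of the sets $X_\ell$ are codes. Let $\#\mathbf{k}\in X_\ell$. Then $\#\mathbf{k}\in t_\iota$ for some $\iota=(\ell,o,\ell')$. We show that $\iota$ leads from $(\ell,\mathbf{k})$ to a configuration $(\ell',\mathbf{k}')$ with $\#\mathbf{k}'\in X_{\ell'}$.

If $o={\sf inc}\,r$, then by~(\ref{powers equation}) there are $\#\mathbf{k}'\in X_{\ell'}$ and $j\in\mathbb{N}$ such that
$$
\#\mathbf{k}+q^{m(j+1)+r}=\#\mathbf{k}'+q^{mj+r}.
$$
Apply Claim~\ref{digits claim} and compare the exponents in each residue class modulo $m$. Vectors $\mathbf{k}$ and $\mathbf{k}'$ agree outside $r$, and the multisets $\{k_r,j+1\}$ and $\{k'_r,j\}$ are equal. Hence, $k_r=j$ and $k'_r=j+1$. If $o={\sf dec}\,r$, then the same holds with $\mathbf{k}$ and $\mathbf{k}'$ exchanged. If $o={\sf zero}\,r$, then $\#\mathbf{k}\in X_{\ell'}$, and $k_r=0$ by the claim. If $o={\sf guess}\,r$, then $\#\mathbf{k}+q^{mj'+r}=\#\mathbf{k}'+q^{mj+r}$ for some $\#\mathbf{k}'\in X_{\ell'}$ and some $j,j'$, so the vectors agree outside $r$.

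Repeating this step gives an infinite run. Different vectors have different codes, so the run has finitely many distinct configurations if the solution is finite.

\smallskip\noindent{\bf Part 2.} Let $X_*=\{\#\mathbf{0}\}$, and let $X_\ell$ consist of the numbers $\#\mathbf{k}$ such that $(\ell,\mathbf{k})$ occurs in the run. Let $G_z$ consist of the numbers $zq^{mj}$ such that some counter reaches a value of at least $j$ in the run. Then~(\ref{geometric equation}) holds, and the equalities of Part 1, read for consecutive configurations, give the other inclusions. Since $G_z\subseteq[-1,1]$ and $\sum_rq^r<2$, the solution is small. It is finite if the run has finitely many distinct configurations.
\end{proof}

\begin{theorem}\label{hardness theorem}
For each rescue game that is not totally equimodular, the set of valid formulae of $\Phi$ is $\Pi^1_1$-complete, and the set of formulae valid in all finite models is $\Pi^0_1$-complete. Both lower bounds hold for plain formulae.
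\end{theorem}
\begin{proof}
The lower bounds follow from Lemmas~\ref{translation lemma}, \ref{program lemma}, and~\ref{encoding lemma} by considering $\neg\theta$.

For the upper bounds, by Lemma~\ref{normal form lemma} it suffices to consider satisfiability of state formulae. If such a formula holds in a state, close this state under a choice of witnesses for the false subformulae $\Box\psi$. This gives a countable submodel in which the formula still holds. A countable model, with its real costs and the truth values of the subformulae, can be coded by one function on $\mathbb{N}$, and the correctness of the code is an arithmetical condition. So satisfiability is $\Sigma^1_1$.

In a finite model, the conditions of Definition~\ref{model definition} on the costs and the truth values of the cost atoms of the formula form a finite system of strict and non-strict linear inequalities with rational coefficients. It has a real solution, and hence a rational one. So finite satisfiability can be confirmed by enumerating finite models with rational costs.
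\end{proof}

Call an axiomatization {\em effective} if its set of theorems is recursively enumerable.

\begin{corollary}
For a rescue game, the valid formulae of $\Phi$ have a sound and complete effective axiomatization iff the game is totally equimodular. This is so for all games with at most three agents and all games whose teams have at most two members. It is so for the $k$-out-of-$n$ game iff $k\le 2$ or $k=n$.
\end{corollary}
\begin{proof}
The first statement follows from Theorems~\ref{completeness theorem} and~\ref{hardness theorem}. By Lemma~\ref{scaling lemma}, a game that is not totally equimodular has a team with at least three members. It also has at least two teams, by Definition~\ref{te definition}, and hence at least four agents. This settles all the positive cases.

Let $3\le k<n$. Take agents $a,b,c,d$ and a set $F$ of $k-3$ other agents. The rows of teams $F\cup\{b,c,d\}$, $F\cup\{a,c,d\}$, and $F\cup\{a,b,d\}$ have minor $2$ on columns $a,b,c$ and minor $1$ on columns $a,b,d$.
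\end{proof}

\section{Non-Strict Bounds}\label{nonstrict section}

The proof of Lemma~\ref{translation lemma} uses equalities between costs and constants, which require both $\B^{\le s}$ and $\B^{<s}$. Only the first of these modalities appears in~\cite{cn}. In this section we do without the second. The idea is to store each counter as the common endpoint of two open intervals, so that inequalities suffice.

Write $y\approx z$ for ``$y<2z$ and $z<2y$''. For sets $Y,Z$ of reals and a conjunction $P(x,y,z)$ of strict linear inequalities, let
$$
[Y,Z\mid P]=\{x\mid y\approx z\mbox{ and }P(x,y,z)\mbox{ for some }y\in Y,\ z\in Z\}.
$$
Given a deterministic program, take an unknown $E$, an unknown $X_\ell$ for each location, $F_\iota$ for each instruction, and $L_r$, $U_r$ for each counter. Require all unknowns to be subsets of $E$, and
\begin{align*}
E&\subseteq(0,2)\cap\big((1,2)\cup[E,E\mid y<4x<z]\big),\\
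X_\ell&\subseteq I_\ell\cup\textstyle\bigcup_{\iota\text{ ends at }\ell}\,[F_\iota,F_\iota\mid 4x\approx z],\\
F_\iota&\subseteq X_\ell &&\mbox{if $\iota$ starts at $\ell$},\\
F_\iota&\subseteq[L_r,E\mid x\approx z,\ 3y>4z] &&\mbox{if $\iota$ performs ${\sf zero}\,r$},\\
F_\iota&\subseteq[U_r,E\mid x\approx z,\ 3y<2z] &&\mbox{if $\iota$ performs ${\sf dec}\,r$},\\
L_r&\subseteq(1,\tfrac32)\cup\textstyle\bigcup_\iota\,[L_r,F_\iota\mid 4x\approx z,\ 4x<f_{\iota,r}],\\
U_r&\subseteq(\tfrac32,2)\cup\textstyle\bigcup_\iota\,[U_r,F_\iota\mid 4x\approx z,\ 4x>g_{\iota,r}].
\end{align*}
Here $I_\ell$ is $(1,2)$ for the initial location and is empty otherwise, and
$$
(f_{\iota,r},\,g_{\iota,r})=
\begin{cases}
(y/2+z/4,\;\; y/2+z/2), & \mbox{if $\iota$ performs ${\sf inc}\,r$},\\
(2y-z,\;\; 2y-z/2), & \mbox{if $\iota$ performs ${\sf dec}\,r$},\\
(y,\;\; y), & \mbox{otherwise}.
\end{cases}
$$

\begin{lemma}\label{open lemma}
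These inclusions can be satisfied with $X_\ell\neq\varnothing$ for the final location $\ell$ iff the program halts.
\end{lemma}
\begin{proof}
Let $E_j=4^{-j}(1,2)$ for $j\in\mathbb{N}$. Two points of $\bigcup_jE_j$ are related by $\approx$ iff they lie in the same $E_j$. Let $\xi_{j,r}=1+2^{-k-1}$, where $k$ is the value of counter $r$ after $j$ steps of the run. Define the {\em intended} sets as follows. Set $E$ is $\bigcup_jE_j$. Set $X_\ell$ is the union of those $E_j$ for which the run is at $\ell$ after $j$ steps, and $F_\iota$ is the union of those $E_j$ for which $\iota$ is performed next. Finally,
$$
L_r=\bigcup_j4^{-j}(1,\xi_{j,r}),\qquad U_r=\bigcup_j4^{-j}(\xi_{j,r},2),
$$
where $j$ ranges over the times that the run reaches. It suffices to show that the intended sets satisfy the inclusions and contain any other sets that do.

Both statements rest on two calculations. Let $\xi=\xi_{j,r}$, and divide all numbers by $4^{-j}$, so that $z$ ranges over $(1,2)$.
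\begin{enumerate}
\item[(i)] Inequality $3y>4z$ has a solution with $y\in(1,\xi)$ iff $\xi>4/3$, that is, iff the counter is zero. Inequality $3y<2z$ has a solution with $y\in(\xi,2)$ iff $\xi<4/3$, that is, iff the counter is positive.
\item[(ii)] Let $\iota$ be the instruction performed next. The supremum of $f_{\iota,r}$ for $y\in(1,\xi)$ and the infimum of $g_{\iota,r}$ for $y\in(\xi,2)$ both equal $\xi_{j+1,r}$. In the three cases this number is $(\xi+1)/2$, $2\xi-1$, and $\xi$.
\end{enumerate}
The intended sets satisfy the first inclusion because $E_j$ is open and $4E_{j+1}=E_j$. They satisfy the next two by definition, and the last four by (i) and (ii).

Now take any sets that satisfy the inclusions. We show that each $x\in E$ lies in some $E_j$, by induction on the least $i$ with $2^ix\ge2$. If $x\notin E_0$, then $y<4x<z$ for some $y\approx z$ in $E$. Both $y$ and $z$ exceed $2x$. By the induction hypothesis they lie in a common $E_j$, so $x\in E_{j+1}$.

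Next, we show by induction on $j$ that, within $E_j$, each unknown is included in its intended set. For $x\in E_0$, no $z\in E$ satisfies $4x\approx z$. So the statement for $X_\ell$, $L_r$, and $U_r$ follows from the intervals in their inclusions. For $x\in E_{j+1}$, the witnesses $y,z$ lie in $E_j$. So the statement for these unknowns follows from the induction hypothesis and~(ii). In either case, suppose that $F_\iota$ meets the interval under consideration. By what was just shown and by~(i), instruction $\iota$ starts at the current location and can be performed. Since the program is deterministic, it is the one performed.
\end{proof}

Call a condition {\em elementary} if it says that a sum of one, two, or three distinct variables is at most, or is greater than, a rational number.

\begin{lemma}\label{elementary lemma}
Each finite conjunction $P(x,y,z)$ of strict rational linear inequalities is equivalent to a finite conjunction of elementary conditions with existentially quantified auxiliary variables. For $x,y,z\in[0,2]$, the auxiliary values can be chosen within a bound that depends only on $P$.
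\end{lemma}
\begin{proof}
It suffices to treat one inequality $\lambda<\beta$, where $\lambda$ is a linear form with integer coefficients. It holds iff $u>\lambda$ and $u\le\beta$ for some $u$. We express $u>\lambda$ by induction on the sum of the absolute values of the coefficients. Condition $u>0$ is elementary. With fresh variables $u'$ and $u''$,
\begin{align*}
u>\lambda+x&\iff\exists u',u''\,(u'>\lambda\;\wedge\;u'+u''+x\le0\;\wedge\;u+u''>0),\\
u>\lambda-x&\iff\exists u',u''\,(u'>\lambda\;\wedge\;u'+u''\le0\;\wedge\;u+u''+x>0),
\end{align*}
and likewise for $y$ and $z$. From right to left, combine the three inequalities. From left to right, take $u'$ slightly above $\lambda$ and choose $u''$ to make the middle condition an equality. These choices give the required bound.
\end{proof}

\begin{theorem}\label{nonstrict theorem}
For the $3$-out-of-$n$ game with any sufficiently large $n$, the set of valid plain formulae without modalities $\B^{<s}_C$ is not recursively enumerable.
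\end{theorem}
\begin{proof}
The intervals and the conditions $y\approx z\wedge P$ in the inclusions above come from a finite list that does not depend on the program. Apply Lemma~\ref{elementary lemma} to each of them. Let $n$ be large enough to provide agents $a_1,a_2,a_3$, two further agents $d_1,d_2$, and an agent for each auxiliary variable. Measure deviations from a new integer $\Lambda\ge2$ that exceeds the bounds of the lemma and the absolute values of all constants in the elementary conditions.

Read the indices of $a_1,a_2,a_3$ modulo $3$. For a condition $P$ on the list and an index $i$, we define a formula $\chi_{P,i}$, in which the deviations of $a_i,a_{i+1},a_{i+2}$ stand for $x,y,z$. Consider an elementary condition on $k$ variables with constant $\beta$. Extend its $k$ agents to a team $T$ using $d_1,d_2$, and write $\B^{\le k\Lambda+\beta}_T\h$ or its negation, according to the direction of the condition. Let $\chi_{P,i}$ be the conjunction of these formulae, of $\h$, and of $\cK_{d_1}\B^{\le0}_{T'}\h$ and $\cK_{d_2}\B^{\le0}_{T'}\h$, where $T'=\{a_1,d_1,d_2\}$. The last two conjuncts force the costs to $d_1$ and $d_2$ to be $0$. Thus, in any model, $\chi_{P,i}$ implies $P$. In a full model, any $x,y,z\in[0,2]$ that satisfy $P$ occur in a play that satisfies $\chi_{P,i}$.

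Take variables $p_{X,1},p_{X,2},p_{X,3}$ for each unknown $X$. Let $\tr{X}_i=p_{X,i}$, let $\tr{I}_i=\cK_{a_i}\chi_{x\in I,\,i}$ for an interval $I$, and let
$$
\tr{[Y,Z\mid P]}_i=\cK_{a_i}(\chi_{y\approx z\wedge P,\,i}\wedge p_{Y,i+1}\wedge p_{Z,i+2}).
$$
Translate $\cup$ and $\cap$ as $\vee$ and $\wedge$. Let $\theta$ be the conjunction of $p_{X_\ell,1}$, for the final location $\ell$, and the formulae $\N(p_{X,i}\to\tr{t}_i)$ for all $i$ and all inclusions $X\subseteq t$.

Suppose that $\theta$ is satisfiable. Let $X$ be the union over $i$ of the sets of deviations of $a_i$ in the states where $p_{X,i}$ holds. Then $\tr{t}_i$ implies that the deviation of $a_i$ lies in $t$. So the inclusions hold, and the program halts by Lemma~\ref{open lemma}. Conversely, suppose that the program halts, and take the sets given by that lemma. In the full model, make $p_{X,i}$ true iff the deviation of $a_i$ lies in $X$. Then $\tr{t}_i$ holds whenever this deviation lies in $t\cap(0,2)$, so $\theta$ is satisfiable. Therefore, $\neg\theta$ is valid iff the program does not halt.
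\end{proof}

\section{Conclusion}\label{conclusion section}

With public costs, blameworthiness measured by sacrifice has a simple complete logic~\cite{cn}. We have determined in which rescue games an effective axiomatization exists when costs are private and degrees can be compared with rational numbers both strictly and non-strictly. These are exactly the totally equimodular games, and one list of axiom schemes serves for all of them.

Two questions remain open. With non-strict bounds alone, Theorem~\ref{completeness theorem} still gives decidability for totally equimodular games, and Theorem~\ref{nonstrict theorem} shows that some games are not axiomatizable, but we do not know the exact boundary. We also do not know the boundary for games with several harms, with several ways of helping, or in which help can do damage.

\end{document}
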